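# When the Spectral Gap Drops Out: Non-Convex Learning over Time-Varying Networks with Similar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Yuan showed that the optimal rate of non-convex decentralized stochastic optimization over time-varying networks is $\sigma/\sqrt{nT}+\chi/T$ up to logarithms, where $1/\chi$ is the spectral gap. Their lower bound gives the nodes very different objectives. We determine how far the rate can be improved when the data heterogeneity is at most $b^2$, including the case $b=0$ of identical objectives.

Up to logarithms, the network term becomes
$$\frac1T+\min\Big\{\frac{\chi}{T},\ \sqrt{\frac{nb^2}{T}}+\Big(\frac{\sigma}{T}\Big)^{2/3}\Big\}.$$
The lower bound holds for all randomized algorithms. It uses a network that is connected in every round, yet lets information change groups only rarely. The second branch contains no spectral gap. We attain it at every node, on every unknown sequence of strongly connected directed graphs, with $O(\log n)$ vectors per message. We also show that this guarantee fails if the topology can react to the gradient noise: a node may then gain nothing from communication.

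## 1 Introduction

**Decentralized learning with similar data.** In decentralized learning, $n$ nodes minimize the average of their losses by exchanging messages with neighbors. They communicate to reconcile their objectives and to average out gradient noise. When data are shuffled across the nodes, the first need is weak, and a node may not have to hear from the whole network before taking a step. The spectral gap, which governs how long that takes, could then be the wrong parameter.

**Prior results in theoretical limits.** Lu and De Sa [5] and Yuan et al. [6] found the optimal non-convex stochastic rate over static networks. Kovalev et al. [4] treated strongly convex problems over time-varying networks. Huang and Yuan [1] settled the non-convex stochastic case with a family of sun-shaped graphs. None of these lower bounds restricts heterogeneity. In the network instance of [1], about half of the nodes hold the zero function, so the heterogeneity is comparable to the largest gradient of the objective.

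The closest result for identical objectives is due to Tyurin and Richtárik [7]. Their Fragile SGD collects a mini-batch from the nodes near a pivot, along fixed spanning trees. On a long static path it spends about $\sigma/\epsilon$ rounds per step to reach gradient norm $\epsilon$, which they show is nearly optimal.

**Challenges.** An unknown time-varying network has no fixed spanning tree. A node that sends out its model may not hear back from the recipients for $\Omega(n)$ rounds. Nodes must therefore agree locally on a query point and collect gradients at it, without knowing who their neighbors will be.

For lower bounds, small heterogeneity rules out idle relay nodes. Almost every node holds a good approximation of the objective, so keeping two sets of nodes far apart is no longer enough. Every part of the network must be slowed down at once.

**Main results.**

- We introduce *thinned sun* graphs. They split the nodes into groups of size about $m$ and have spectral gap $\Omega(1/m)$, yet a chain of messages can change groups only once in $m$ rounds (Theorem 1).
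- We prove a lower bound for every level of noise and heterogeneity, against all randomized algorithms (Theorem 2).
- We give an algorithm whose rate does not involve the spectral gap (Theorem 3). Together with multiple gossip, it matches the lower bound up to logarithms (Theorem 4).
- We show that the gap-free guarantee is impossible when the topology depends on the gradient noise (Theorem 5).

**Table 1.** Bounds on $\mathbb E\|\nabla f\|^2$ after $T$ rounds, with $\chi=1/(1-\beta)$. Logarithms, the smoothness constant and the initial gap are omitted.

| Bound type | Reference | Heterogeneity | Rate |
|---|---|---|---|
| Lower and upper | [1] | unrestricted | $\frac{\sigma}{\sqrt{nT}}+\frac{\chi}{T}$ |
| Upper | DSGD [9] | $b^2$ | $\frac{\sigma}{\sqrt{nT}}+\frac{\sigma^{2/3}\chi^{1/3}+b^{2/3}\chi^{2/3}}{T^{2/3}}+\frac{\chi}{T}$ |
| Upper | SGD on one node | $0$ | $\frac{\sigma}{\sqrt T}+\frac1T$ |
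| Lower and upper | **Theorems 2 and 4** | $b^2$ | $\frac{\sigma}{\sqrt{nT}}+\frac1T+\min\big\{\frac{\chi}{T},\sqrt{\frac{nb^2}{T}}+(\frac{\sigma}{T})^{2/3}\big\}$ |

**Other related works.** Patel et al. [10] prove lower bounds under bounded heterogeneity for zero-respecting algorithms with a server. Tyurin [8] studies bandwidth limits, and [11, 12] study slowly changing networks. Our lower bounds use the chain function and random rotation of Carmon et al. [3]. They also adapt two devices of Arjevani et al. [2]: the Bernoulli oracle and the smooth cutoff at the end of the chain.

Always-connected dynamic networks were studied by Kuhn, Lynch and Oshman [13]. Random linear network coding [15] disseminates data through such a network in $O(n)$ rounds [14], and random gossip weights make a static network observable [16]. We need to decode long before $n$ rounds have passed. For this we combine geometric sampling rates [18] with a rank count in the spirit of the area theorem for erasure codes [17]. Our election uses minimum random keys [19] and a ball-growing argument [20].

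## 2 Problem setup

**Problem setup.** The nodes start from a common point $x^{(0)}$ and seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
The dimension $d$ is arbitrary.

**Assumptions.** We use the function, oracle and network classes of [1], and add the heterogeneity bound (1).

- **Function class.** Each $f_i$ is $L$-smooth, $f(x^{(0)})-\inf f\le\Delta$, and
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2\quad\text{for all }x.\tag{1}$$
- **Gradient oracle class.** Node $i$ has an unbiased estimator of $\nabla f_i$ with variance at most $\sigma^2$. Different calls use independent randomness.
- **Weight matrix class.** Round $t$ has a directed graph $G^t$ and a matrix $W^t$ supported on its links and the diagonal. The rows and columns of $W^t$ sum to one, and $\|W^t-\mathbf 1\mathbf 1^\top/n\|_2\le\beta<1$. We call this class $\mathcal W_{n,\beta}$. Except in Theorem 5, the sequence is fixed before the run.
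- **Algorithm class.** In each round $t=0,\dots,T-1$, every node may make one oracle call and then sends messages along $G^t$. Queries and messages are arbitrary randomized functions of what the node has seen.

In Theorem 2 the algorithm may know the whole network sequence, use shared randomness, send unlimited messages, and compute its output from the final states of all nodes. This includes the zero-respecting algorithms of [1]. Our upper bounds need none of these abilities.

Our question is: *what is the smallest worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$ after $T$ rounds?*

**Notations.** The set $\mathcal N^t(i)$ consists of $i$ and its in-neighbors in $G^t$. A *causal path* is a sequence of nodes $i_t,i_{t+1},\dots$ with $i_\tau\in\mathcal N^\tau(i_{\tau+1})$. The letters $c,C$ denote positive absolute constants. We set $\chi=1/(1-\beta)$ and
$$\mathcal R=\sqrt{\frac{\Delta L\sigma^2}{nT}}+\frac{\Delta L}{T}+\min\left\{\frac{\Delta L\chi}{T},\ \sqrt{\frac{\Delta Lnb^2}{T}}+\Big(\frac{\Delta L\sigma}{T}\Big)^{2/3}\right\}.$$
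With $A=\Delta L/T$ and $s_*=\sqrt{nb^2/A}+(\sigma^2/A)^{1/3}$, this reads
$$\mathcal R=\sqrt{A\sigma^2/n}+A+A\min\{\chi,s_*\}.\tag{2}$$

## 3 Thinned sun graphs

In a sun-shaped graph [1], the centers form a clique and every other node is joined to all centers. We keep only one of these rays per node.

**Definition 1 (Thinned sun sequence).** Let $1\le m\le n$. Partition the nodes into $k=\lfloor n/m\rfloor$ groups, each of size between $m$ and $2m$. In group $a$, choose distinct nodes $c_a^0,\dots,c_a^{m-1}$, with superscripts read modulo $m$. In round $t$, the centers $c_1^t,\dots,c_k^t$ form a clique, and every other node is joined only to the center of its own group.

A *crossing* is a move of a causal path from one group to another.

**Theorem 1.** *The thinned sun sequence has the following properties.*

1. *Each graph has a symmetric, nonnegative, positive semidefinite weight matrix that belongs to $\mathcal W_{n,\beta}$ whenever $16m\le\chi$.*
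2. *Any two crossings of a causal path are at least $m$ rounds apart.*

Every pair of groups is linked in every round. Even so, a chain of messages can visit groups no faster than if they met at a server once every $m$ rounds.

## 4 Lower Bound

**Theorem 2.** *Let $n\ge2$, $\beta\in[0,1-1/n]$, $T\ge1$, $\Delta,L>0$ and $\sigma,b\ge0$. There is a network sequence in $\mathcal W_{n,\beta}$ such that, for every randomized algorithm, some admissible functions and oracles give*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c}{\ln(2n)}\min\{\Delta L,\mathcal R\}.$$

The proof is in Appendix B and uses two instances on thinned suns. In the first, the objectives are identical, and noise lets a group discover about one new coordinate per $m$ rounds. In the second, gradients are exact, but each group sees a slightly tilted copy of the descent path. The tilt doubles at each step until the group reaches a dead end, which it can leave only after a crossing.

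**Remark 1.** Identical data do not shorten the wait for linear speedup. For $b=0$, the first term of (2) dominates exactly when $\sigma^2/A\gtrsim\min\{n\chi^2,n^3\}=n\chi^2$. Up to logarithms, this is the threshold that [1] gives for unrestricted heterogeneity.

## 5 Upper Bound

Algorithm 1 tries to take each step with gradients from $\Omega(s)$ nodes, where $s\le n$ is a parameter. Random keys make nearby nodes adopt the same model. Gossip with random weights then delivers linear equations in their gradients. These equations may involve far more than $s$ unknowns, so the nodes take part at $M=\lceil\log_2(2n)\rceil$ different sampling rates.

> **Algorithm 1: Elect-and-Decode SGD**
>
> Each node holds a *token*: a model $x$, an output $\hat x$, a step count and a key. Initially $x=\hat x=x^{(0)}$ and the count is $0$.
>
> Run $\lfloor T/(2sM)\rfloor$ epochs. At the start of an epoch, each node gives its token a fresh uniform key in $(0,1)$. The epoch consists of $M$ phases of the following form.
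>
> 1. **Sample ($s$ rounds).** Node $i$ averages $s$ stochastic gradients at its model to get $g_i$, and draws $\omega_i$ uniformly from $(0,1)$. For $l=1,\dots,M$, its level-$l$ *packet* is $\mathbb 1\{\omega_i\le2^{-l}\}(e_i,g_i)\in\mathbb R^{n+d}$. The first $n$ entries are the *header*.
> 2. **Mix ($s-1$ rounds).** Each node broadcasts its token and packets. Node $i$ adopts the token with the smallest key in $\mathcal N^t(i)$, breaking ties by sender index. At each level, its new packet is $\sum_j r_{ij}^t\,\mathrm{packet}_j$, summed over those $j\in\mathcal N^t(i)$ that sent this key. The $r^t_{ij}$ are independent, uniform on $\{1,\dots,s^2\}$, and common to all levels.
> 3. **Decode.** A node with a positive key collects all packets that it held under this key during the phase. It *decodes* $u$ if, at some level, a linear combination of their headers equals $e_u$. The same combination of packets reveals $g_u$.
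> 4. **Step.** If the node decoded at least $s/32$ gradients, it sets $x\leftarrow x-\hat g/L$, where $\hat g$ is their mean. It increases the count by one, sets $\hat x\leftarrow x$ with probability $1/(\text{count}+1)$, and sets the key to $0$.
>
> Node $i$ returns the output $\hat x_i$ of its final token.

**Theorem 3.** *Let $1\le s\le n$. On every sequence of strongly connected directed graphs, Algorithm 1 satisfies, at every node $i$,*
$$\mathbb E\|\nabla f(\hat x_i)\|^2\le\frac{168\,\Delta L\,sM}{T}+\frac{32\,nb^2}{s}+\frac{32\,\sigma^2}{s^2}.$$

A message has $O((n+d)\log n)$ entries, and a node stores $sM$ packets. The algorithm reads its neighbors' messages separately. The partial averaging protocol of [1] can emulate this by giving each sender its own block of coordinates. The coding lemmas hold over any field with at least $s^2$ elements, so finite-precision gradients can be coded over a finite field and recovered exactly.

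**Theorem 4.** *Under the conditions of Theorem 2, there is an algorithm that does not know the network sequence and achieves $\mathbb E\|\nabla f(\hat x_i)\|^2=\tilde O(\min\{\Delta L,\mathcal R\})$ at every node. The hidden factor is $O(\ln(2n+n(\sigma+b)^2/A))$.*

Hence, for $\epsilon^2\le c\Delta L/\ln(2n)$, the optimal number of rounds to reach error $\epsilon^2$ is
$$\tilde\Theta\left(\frac{\Delta L}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}+\min\Big\{\chi,\ \frac{nb^2}{\epsilon^2}+\frac{\sigma}{\epsilon}\Big\}\Big)\right).$$
For example, take $b=0$, $\Delta=L=\sigma=1$, $\chi=n$ and $T=n^2$. The rate of [1] and the rate of SGD on one node are both $n^{-1}$. The optimal rate is $\tilde\Theta(n^{-4/3})$.

Theorem 3 allows any sequence of strongly connected graphs fixed in advance. The next result shows that fixing it in advance is necessary.

**Theorem 5.** *Let $n\ge32T$ and $b=0$. Suppose $G^t$ may depend on the oracle randomness of rounds $0,\dots,t$. Then, even if every $G^t$ is a star, every algorithm has an instance on which the output of node $1$ satisfies*
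$$\mathbb E\|\nabla f(\hat x_1)\|^2\ge c\min\Big\{\Delta L,\ \sqrt{\Delta L\sigma^2/T}+\Delta L/T\Big\}.$$

This is the rate of SGD without communication. For $n=32T$ and $\Delta=L=\sigma=1$, a node achieves $\tilde O(T^{-2/3})$ on any fixed sequence, but only $\Theta(T^{-1/2})$ on a reactive one.

## 6 Conclusion

Up to logarithms, the network factor $\chi$ of [1] can be replaced by $1+\min\{\chi,nb^2/\epsilon^2+\sigma/\epsilon\}$ and by nothing smaller. We have not determined the logarithmic factors. The full rate for topologies that react to the noise is also open.

## Appendix A: Thinned Sun Graph

**Proof of Theorem 1.** Give each clique edge weight $1/(4k)$ and each ray weight $1/(8m)$. Let $\mathcal L$ be the weighted Laplacian. All weighted degrees are at most $1/2$, so $W=I-\mathcal L$ is nonnegative and positive semidefinite.

For $x\in\mathbb R^n$, let $\mu$ be the mean of $x$ over the current centers $c_a$. Then
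$$x^\top\mathcal Lx=\frac1{8m}\sum_{\text{rays }ij}(x_i-x_j)^2+\frac14\sum_a(x_{c_a}-\mu)^2 .$$
Since groups have at most $2m$ nodes,
$$\sum_i(x_i-\bar x)^2\le\sum_i(x_i-\mu)^2\le2\sum_{\text{rays }ij}(x_i-x_j)^2+4m\sum_a(x_{c_a}-\mu)^2=16m\,x^\top\mathcal Lx .$$
Thus $\|W-\mathbf 1\mathbf 1^\top/n\|_2\le1-1/(16m)$, which proves part 1.

Suppose a path crosses into group $a$ in round $t$. We claim that, for $1\le j\le m$, it starts round $t+j$ in $\{c_a^t,\dots,c_a^{t+j-1}\}$. This holds for $j=1$. If $j<m$, none of these nodes is a center in round $t+j$. The path therefore cannot cross in that round, and can only stay or move to $c_a^{t+j}$. This proves the claim and part 2. ∎

## Appendix B: Lower Bound

### B.1 Preliminary

Take $x^{(0)}=0$. Let $\psi(z)=0$ for $z\le1/2$ and $\psi(z)=\exp(1-(2z-1)^{-2})$ otherwise. Let $\phi(z)=\sqrt e\int_{-\infty}^ze^{-t^2/2}dt$, and define
$$h(y)=-\psi(1)\phi(y_1)+\sum_{\nu=1}^{N-1}\big[\psi(-y_\nu)\phi(-y_{\nu+1})-\psi(y_\nu)\phi(y_{\nu+1})\big].$$

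**Lemma 1** ([3]; see [2, Lemma 2]). *We have $h(0)-\inf h\le12N$ and $\|\nabla h\|_\infty\le23$, and $h$ is $152$-smooth. If $|y_N|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_jh(y)|>1$.*

The definition also gives, for $\nu\ge2$,
$$\partial_\nu h(y)=0\quad\text{whenever }|y_{\nu-1}|,|y_\nu|\le1/2.\tag{3}$$

A *base instance* lives in a space $\mathbb R^D$ containing orthonormal vectors $u_1,\dots,u_N$. We write $y_\nu=\langle u_\nu,y\rangle$ and regard $h$ as a function on $\mathbb R^D$. Node $i$ has the function $F_i=h+Q_i$. We require that $|Q_i|$, $\|\nabla Q_i\|$ and the Lipschitz constant of $\nabla Q_i$ are at most $C$, and that
$$\frac1n\sum_i\|\nabla Q_i(y)\|^2\le b_0^2\le\frac1{16}\quad\text{for all }y.$$
Node $i$ has an unbiased oracle $g_i(y;Z)$ with variance at most $\sigma_0^2$, and uses the seed $Z_i^t$ in round $t$. The graphs may depend on the seeds.

A *confinement* consists of a number $\eta\in(0,1/4]$ and subspaces $V_i^t$ determined by the seeds. Put $I_i^0=\{0\}$ and $I_i^{t+1}=\sum_{j\in\mathcal N^t(i)}V_j^t$. We require $I_i^t\subseteq V_i^t$ and
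$$\operatorname{dist}(y,I_i^t)\le\eta\ \Longrightarrow\ g_i(y;Z_i^t)=g_i(P_{V_i^t}y;Z_i^t)\in V_i^t,\tag{4}$$
where $P_V$ is the orthogonal projection onto $V$. Informally, $I_i^t$ and $V_i^t$ contain the directions that node $i$ knows before and after its query.

**Lemma 2.** *Consider algorithms whose output is computed from the final states of a set $\mathcal O$ of nodes. Suppose a base instance has a confinement such that, with probability at least $1/2$, $u_N\perp I_i^T$ for all $i\in\mathcal O$. Then every such algorithm has an admissible instance with*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\{\Delta L/N,\ \sigma^2/\sigma_0^2,\ b^2/b_0^2\}.$$
*A ratio with zero denominator is read as $+\infty$.*

**Proof.** We adapt the rotation argument of [3].

(Step 1: embedding.) Let $B=250\sqrt N$, $\gamma(x)=\sqrt{1+\|x\|^2/B^2}$ and $\varrho(x)=x/\gamma(x)$. Then $\|\varrho\|\le B$. The Jacobian $\nabla\varrho=\gamma^{-1}(I-\varrho\varrho^\top/B^2)$ has norm at most $1$ and is $O(1/B)$-Lipschitz. For a uniformly random isometry $U:\mathbb R^D\to\mathbb R^d$, set
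$$\hat F_i(x)=F_i(U^\top\varrho(x))+\frac{\|x\|^2}{10},\qquad \hat g_i(x;Z)=\nabla\varrho(x)\,U g_i(U^\top\varrho(x);Z)+\frac x5 .$$
Since $\|\nabla F_i\|=O(\sqrt N)$, each $\hat F_i$ is $L_0$-smooth for an absolute constant $L_0$. The average $\hat F$ has initial gap $O(N)$. The variance is at most $\sigma_0^2$ and the heterogeneity is at most $b_0^2$.

(Step 2: large gradients.) Let $y=U^\top\varrho(x)$ and suppose $|y_N|\le1$. We show that $\|\nabla\hat F(x)\|\ge1/3$. The average $F$ of the $F_i$ satisfies $\|\nabla F-\nabla h\|\le1/4$ and $\|\nabla F\|\le24\sqrt N$.

If $\|x\|\ge B/2$, then $\|\nabla\hat F(x)\|\ge25\sqrt N-24\sqrt N\ge1$. Otherwise $\gamma\le\sqrt5/2$ and $\|y\|\le B/2$. With $j$ from Lemma 1,
$$|\langle Uu_j,\nabla\hat F(x)\rangle|=\left|\frac{\partial_jF(y)-y_j\langle y,\nabla F(y)\rangle/B^2}{\gamma}+\frac{\gamma y_j}5\right|\ge\frac2{\sqrt5}\Big(\frac34-\frac{24}{500}\Big)-\frac{\sqrt5}{10}>\frac13 .$$

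(Step 3: unknown directions stay hidden.) Fix the seeds and the algorithm's randomness. Consider a surrogate run in which node $i$'s base oracle in round $t$ is replaced by $P_Vg_i(P_Vy;Z_i^t)$, with $V=V_i^t$. The response depends on $U$ only through $UP_V$. By induction, node $i$'s state at the start of round $t$ depends on $U$ only through $UP_{I_i^t}$.

Let $x$ be its query and $I=I_i^t$. Given $UP_I$, the restriction of $U$ to $I^\perp$ is a uniformly random isometry into $(UI)^\perp$. Hence
$$\mathbb E\operatorname{dist}(U^\top\varrho(x),I)^2\le B^2D/(d-D).$$
The same holds for the output, with $I=\sum_{i\in\mathcal O}I_i^T$.

Choose $d\ge D+2(nT+1)B^2D/\eta^2$. By Markov's inequality, all $nT+1$ distances are at most $\eta$ with probability at least $1/2$. On this event, (4) shows by induction that the surrogate and true runs coincide. With probability at least $1/4$ overall, the output therefore has $|y_N|\le\eta$. By Step 2, some fixed $U$ gives $\mathbb E\|\nabla\hat F(\hat x)\|^2\ge1/36$.

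(Step 4: scaling.) Use $f_i(x)=(L_0\epsilon^2/L)\,\hat F_i(Lx/(L_0\epsilon))$ with the correspondingly scaled oracle. These functions are $L$-smooth, gradients are multiplied by $\epsilon$, and the initial gap is $O(N\epsilon^2/L)$. The instance is admissible when $\epsilon^2$ is a small constant times the stated minimum. ∎

### B.2 Proof of Theorem 2

Throughout this proof, $\mathcal O=[n]$.

**Instance 1 (identical objectives).**

(Step 1: the oracle.) Let $D=N$ and $Q_i=0$. Write $P_\ell$ for the projection onto the first $\ell$ coordinates. Given $y$, let $\ell$ be the last index with $|y_\ell|>1/2$, or $0$ if there is none. For $Z\sim\mathrm{Bernoulli}(p)$, define
$$g^\flat(y)=P_\ell\nabla h(P_\ell y),\qquad g(y;Z)=g^\flat(y)+\frac Zp\big(\nabla h(y)-g^\flat(y)\big).$$
The oracle is unbiased. The difference $\nabla h-g^\flat$ is supported on coordinates $\ell$ and $\ell+1$, so we may take $\sigma_0^2=C(1-p)/p$. Moreover, $g(y;Z)$ is supported on the first $\ell+Z$ coordinates, and it is unchanged when later coordinates of $y$ are set to zero.

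Define levels by
$$\ell_i^0=0,\qquad\ell_i^{t+1}=\max_{j\in\mathcal N^t(i)}(\ell_j^t+Z_j^t).\tag{5}$$
The spaces $V_i^t=\operatorname{span}\{u_\nu:\nu\le\ell_i^t+Z_i^t\}$ form a confinement with $\eta=1/4$. Lemma 2 applies if $\max_i\ell_i^T<N$ with probability at least $1/2$. By (5), $\max_i\ell_i^T$ is the largest sum of seeds along a causal path.

(Step 2: any network.) Taking $p=1$ and $N=T+1$ gives the lower bound
$$cA.\tag{6}$$
If $n\sigma^2>A$, take $p=\sqrt{A/(n\sigma^2)}$ and $N=\lfloor2npT\rfloor+1$. The sum of all seeds has mean $npT$, so Markov's inequality and Lemma 2 give
$$c\min\{\Delta L,\sqrt{A\sigma^2/n}\}.\tag{7}$$
If $n\sigma^2\le A$, then (7) follows from (6).

(Step 3: thinned suns.) Use the thinned sun sequence with $m\le T$, and take $p=m^{-2}$. Divide time into $\lceil T/m\rceil$ windows of at most $m$ rounds. By Theorem 1, a causal path visits at most two groups in each window.

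The sum $X_a$ of the seeds of group $a$ in one window involves at most $2m^2$ trials. Hence $\mathbb Ee^{X_a}\le e^4$, and $\mathbb E\max_aX_a\le\ln n+4$ by Jensen's inequality. It follows that
$$\mathbb E\max_i\ell_i^T\le2\lceil T/m\rceil(\ln n+4).$$
By Markov's inequality, some $N=O(T\ln(2n)/m)$ suffices. We obtain the lower bound
$$c\min\Big\{\frac{Am}{\ln(2n)},\ \frac{\sigma^2}{m^2}\Big\}.\tag{8}$$

**Instance 2 (exact gradients).**

(Step 1: the functions.) Use the thinned sun sequence with $m\le T$ and $k\ge2$ groups. Let $J=1+\lceil\frac12\log_2k\rceil$, $\bar r=\lceil T/m\rceil+1$ and $N=\bar rJ$. Split $[N]$ into $\bar r$ consecutive *stages* of length $J$. If $\nu$ is the $j$-th index of its stage, its *tilt* is $\alpha_\nu=2^{j-J}$. The first tilt of a stage is at most $k^{-1/2}$, and the last is $1$.

Let $\mathbb R^D=\bigoplus_\nu E_\nu$, where $E_\nu$ has orthonormal basis $u_\nu,e_{1,\nu},\dots,e_{k,\nu}$. For group $a$, define
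$$v_{a,\nu}=\sqrt{1-\alpha_\nu^2}\,u_\nu+\alpha_\nu e_{a,\nu},\qquad w_{a,\nu}=\alpha_\nu u_\nu-\sqrt{1-\alpha_\nu^2}\,e_{a,\nu}.$$
Let $z_{a,\nu}$ be the projection of $y$ onto $E_\nu\cap v_{a,\nu}^\perp$. Then
$$y_\nu=\sqrt{1-\alpha_\nu^2}\,\langle v_{a,\nu},y\rangle+\alpha_\nu\langle w_{a,\nu},z_{a,\nu}\rangle.\tag{9}$$
We will remove the second term near the group's own tilted path.

Fix a smooth function $\Gamma:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/32]$ and to $0$ on $[1/16,\infty)$. Set
$$\varphi_{a,\nu}(y)=\alpha_\nu\langle w_{a,\nu},z_{a,\nu}\rangle\,\Gamma\Big(\frac{\|z_{a,\nu}\|}{\alpha_\nu}\Big)\,\Gamma\Big(\frac{\|z_{a,\nu-1}\|}{\alpha_{\nu-1}}\Big),$$
omitting the last factor when $\nu$ is first in its stage. Also set
$$\mathcal K_{a,r}=\{y:\ |\langle v_{a,\nu},y\rangle|\le\tfrac1{32},\ \|z_{a,\nu}\|\le\tfrac1{32}\ \text{ for all }\nu>rJ\},\qquad\Theta_{a,r}(y)=\Gamma(\operatorname{dist}(y,\mathcal K_{a,r})).$$
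For $\nu$ in stage $r$, define the shift $\delta_{a,\nu}=\varphi_{a,\nu}\Theta_{a,r}$. Every node of group $a$ receives
$$F_a(y)=h\big(y_1-\delta_{a,1}(y),\dots,y_N-\delta_{a,N}(y)\big),\qquad Q_a=F_a-h.$$

(Step 2: smoothness.) All functions here have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere. Within a stage, $\alpha_{\nu-1}=\alpha_\nu/2$. Rescaling the arguments by $\alpha_\nu$ therefore gives
$$|\varphi_{a,\nu}|\le\alpha_\nu^2/16,\qquad\|\nabla\varphi_{a,\nu}\|\le C\alpha_\nu,\qquad\|\nabla^2\varphi_{a,\nu}\|\le C.$$
The squared distance to a closed convex set has a $2$-Lipschitz gradient, and $\Gamma$ is constant near $0$. So $\Theta_{a,r}$ has gradient and Hessian bounded by $C$. Hence
$$|\delta_{a,\nu}|\le\alpha_\nu^2/16,\qquad\|\nabla\delta_{a,\nu}\|\le C\alpha_\nu,\qquad\|\nabla^2\delta_{a,\nu}-\Theta_{a,r}\nabla^2\varphi_{a,\nu}\|\le C\alpha_\nu.\tag{10}$$

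Fix a point $y$. Call $\nu$ *live* if $\nu=1$ or $\max\{|y_{\nu-1}|,|y_\nu|\}>1/4$. Let $r_0$ be the last stage containing an index with $|y_\nu|>1/4$, or $1$ if there is none. Let $\mathcal A$ be the set of live indices in stages $r\ge r_0$. It is contained in stage $r_0$ together with the index $r_0J+1$, so $\sum_{\nu\in\mathcal A}\alpha_\nu\le3$.

Near $y$, all shifts outside $\mathcal A$ can be deleted without changing $F_a$:

- For $r<r_0$, we have $\operatorname{dist}(y,\mathcal K_{a,r})>1/4-\sqrt2/32>1/16$. So $\Theta_{a,r}$ vanishes near $y$.
- If $\nu$ is not live, coordinates $\nu-1$ and $\nu$ stay in $(-1/2,1/2)$ under shifts of size at most $1/16$. So (3) applies.

By (10), the remaining shifts have bounded sum and bounded Jacobian. This bounds $|Q_a|$, and also the part of $\nabla^2F_a$ that involves $\nabla^2h$. The other part is $-\sum_{\nu\in\mathcal A}\partial_\nu h\cdot\nabla^2\delta_{a,\nu}$. Each $\nabla^2\varphi_{a,\nu}$ acts only on $E_{\nu-1}\oplus E_\nu$, so the sums of these terms over even and over odd $\nu$ are block diagonal and bounded. The remainders in (10) sum to $O(1)$. Thus $F_a$ is $O(1)$-smooth.

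(Step 3: heterogeneity.) The same local representation and Lemma 1 give
$$\|\nabla Q_a(y)\|\le\sum_{\nu\in\mathcal A}\big(152|\delta_{a,\nu}|+23\|\nabla\delta_{a,\nu}\|\big)\le C\sum_{\nu\in\mathcal A}\alpha_\nu\,\mathbb 1\{y\in\operatorname{supp}\varphi_{a,\nu}\}.$$

Suppose $\nu\in\mathcal A$ is not first in its stage. We claim that the indicator equals $1$ for at most one group. Choose $\mu\in\{\nu-1,\nu\}$ with $|y_\mu|>1/4$. If the indicator is $1$ for group $a$, then $\|z_{a,\mu}\|\le\alpha_\mu/16$. By (9), $|\langle v_{a,\mu},y\rangle|>3/16$, and therefore $|\langle e_{a,\mu},y\rangle|>\alpha_\mu/8$. For $a'\ne a$ we have $e_{a,\mu}\perp v_{a',\mu}$, so $\|z_{a',\mu}\|>\alpha_\mu/8$. This proves the claim.

At most two indices of $\mathcal A$ are first in their stage, and their tilts are at most $k^{-1/2}$. Minkowski's inequality now gives
$$\Big(\sum_a\|\nabla Q_a(y)\|^2\Big)^{1/2}\le C(2+3).$$
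Groups have at most $2m$ nodes, so we may take $b_0^2=C_1m/n$ for an absolute constant $C_1\ge1$.

(Step 4: confinement.) Define
$$V_{a,r}=\bigoplus_{\nu\le(r-1)J}E_\nu\ \oplus\ \operatorname{span}\{v_{a,\nu}:\nu\text{ in stage }r\}.$$
Suppose $\operatorname{dist}(y,V_{a,r})<\alpha_1/32$. We check that $F_a(y)=F_a(P_{V_{a,r}}y)$ by examining the shifted coordinates.

- *Stage $r$.* All cutoffs equal $1$. By (9), shifted coordinate $\nu$ equals $\sqrt{1-\alpha_\nu^2}\langle v_{a,\nu},y\rangle$. In particular, shifted coordinate $rJ$ is zero.
- *Later stages.* Shifted coordinates have absolute value less than $1/2$. So all terms of $h$ with $\nu\ge rJ$ vanish.
- *Stages $r'<r$.* The coordinates $y_\nu$ and the functions $\varphi_{a,\nu}$ depend only on $P_{V_{a,r}}y$. So does
$$\operatorname{dist}(y,\mathcal K_{a,r'})^2=\sum_{\nu>r'J}\Big[\big(|\langle v_{a,\nu},y\rangle|-\tfrac1{32}\big)_+^2+\big(\|z_{a,\nu}\|-\tfrac1{32}\big)_+^2\Big],$$
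because the components orthogonal to $V_{a,r}$ contribute zero.

On this open set, it follows that $\nabla F_a(y)=\nabla F_a(P_{V_{a,r}}y)\in V_{a,r}$.

Let $r_i^t$ be one plus the largest number of crossings on a causal path ending at $i$ at the start of round $t$. By Theorem 1, $r_i^t\le\bar r$ for $t\le T$. For $i$ in group $a$, put $V_i^t=V_{a,r_i^t}$. Since $V_{a',r-1}\subseteq V_{a,r}$ for all $a,a'$, these spaces form a confinement with $\eta=\alpha_1/64$. All of them are orthogonal to $u_N$, because $v_{a,N}=e_{a,N}$.

For $m\le n/(16C_1)$ we have $k\ge2$ and $b_0^2\le1/16$. Lemma 2 then gives the lower bound
$$c\min\Big\{\frac{Am}{\ln(2n)},\ \frac{nb^2}{m}\Big\}.\tag{11}$$

**Combining the instances.** Take
$$m=\big\lfloor\min\{T,\ \chi/(16C_1),\ s_*/2\}\big\rfloor.$$
If $m=0$, the last term of (2) is $O(A)$ and is covered by (6).

Otherwise the network is admissible by Theorem 1. Since $\chi\le n$, both (8) and (11) apply. Since $m\le s_*/2$, either $nb^2/m\ge Am$ or $\sigma^2/m^2\ge Am$. One of the two instances therefore gives
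$$\frac{cAm}{\ln(2n)}\ge\frac{c'}{\ln(2n)}\min\{\Delta L,\ A\chi,\ As_*\}.$$
Taking the largest of this bound, (6) and (7) proves the theorem. ∎

### B.3 Proof of Theorem 5

If $\sigma^2<A$, use (6). Otherwise let $q=\lfloor\sigma/\sqrt A\rfloor$, and use the oracle of Instance 1 with $p=1/(9q)$. Write $\kappa(t)=\lfloor t/q\rfloor$. Call node $i$ *unlucky at time $t$* if
$$\sum_{\tau=rq}^tZ_i^\tau\le\kappa(t)-r\quad\text{for all }0\le r\le\kappa(t).$$
The probability that this fails is at most $\sum_{j\ge1}\binom{jq}{j}p^j\le\sum_{j\ge1}(e/9)^j<1/2$, independently across nodes. By Hoeffding's inequality, more than $n/4>T$ nodes are unlucky in every round, except with probability $Te^{-n/8}\le e^{-4}$.

Let $G^t$ be a star whose center is unlucky at time $t$, is not node $1$, and has not been a center before. If there is no such node, use any star. We work on the event that one always exists.

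We claim that the center of round $t$ sends a level of at most $\kappa(t)$. Assume this for all earlier rounds. For any node $i$ that has not yet been a center, (5) gives
$$\ell_i^t+Z_i^t\le\max_{0\le t'\le t}\Big\{\kappa(t')+\sum_{\tau=t'}^tZ_i^\tau\Big\}.$$
If $i$ is unlucky at time $t$, the right side is at most $\kappa(t)$. This proves the claim.

Node $1$ hears only from centers, so $\ell_1^T\le T/q+\sum_tZ_1^t$. By Markov's inequality, $\ell_1^T\le13pT$ with probability at least $3/4-e^{-4}>1/2$. Apply Lemma 2 with $\mathcal O=\{1\}$ and $N=\lfloor13pT\rfloor+1$. It gives
$$c\min\{\Delta L,Aq,\sigma^2/q\}\ge c'\min\{\Delta L,\sqrt{A\sigma^2}\}.$$
This suffices because $\sqrt{A\sigma^2}\ge A$. ∎

## Appendix C: Upper Bound

### C.1 Preliminary

**Connectivity.** The support graph of any $W\in\mathcal W_{n,\beta}$ is strongly connected. Otherwise some nonempty proper set $S$ has no outgoing link, so $\mathbf 1_S^\top W\mathbf 1_S=|S|$. The vector $v=\mathbf 1_S-(|S|/n)\mathbf 1$ then satisfies $v^\top(W-\mathbf 1\mathbf 1^\top/n)v=\|v\|^2$, which contradicts $\beta<1$.

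**Inexact descent.** Suppose $x_0=x^{(0)}$, $x_{j+1}=x_j-\hat g_j/L$ and $\mathbb E\|\hat g_j-\nabla f(x_j)\|^2\le\mathcal E$. Smoothness gives
$$\|\nabla f(x_j)\|^2\le2L\big(f(x_j)-f(x_{j+1})\big)+\|\hat g_j-\nabla f(x_j)\|^2 .$$
Sum over $j<K$ and add $\|\nabla f(x_K)\|^2\le2L(f(x_K)-\inf f)$. For every $K\ge0$,
$$\frac1{K+1}\sum_{j=0}^K\mathbb E\|\nabla f(x_j)\|^2\le\frac{2\Delta L}{K+1}+\mathcal E.\tag{12}$$

The next lemma says that random gossip delivers one new equation per round.

**Lemma 3 (Rank).** *Fix $s\le n$, a node $w$, and strongly connected graphs $G^0,\dots,G^{s-2}$. Let $a_i^0=e_i$ and $a_i^{t+1}=\sum_{j\in\mathcal N^t(i)}r_{ij}^ta_j^t$, with coefficients independent and uniform on $s^2$ field elements. Let $H$ have rows $a_w^0,\dots,a_w^{s-1}$. There is a set $\mathcal U$ of $s$ nodes, depending only on $w$ and the graphs, such that:*

1. *every node of $\mathcal U$ has a causal path to $w$ within these rounds;*
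2. *the columns of $H$ indexed by $\mathcal U$ are linearly independent with probability at least $1/2$.*

**Proof.** Work backwards from $\mathcal U^{s-1}=\{w\}$. Given $\mathcal U^{t+1}$, take a shortest path $i_0\to\dots\to i_l=w$ in $G^t$ that starts outside $\mathcal U^{t+1}$. Its other nodes lie in $\mathcal U^{t+1}$. Set $\mathcal U^t=\mathcal U^{t+1}\cup\{i_0\}$, and finally $\mathcal U=\mathcal U^0$.

Consider the following choice of coefficients. In round $t$, each of $i_1,\dots,i_l$ copies the value of its predecessor on the path, and every other node keeps its value. The values on $\mathcal U^{t+1}$ after the round are a permutation of the values on $\mathcal U^t\setminus\{w\}$ before it. The rows of $H$ are therefore the vectors $e_u$, $u\in\mathcal U$, in some order.

This proves part 1. It also shows that the minor on $\mathcal U$ is a nonzero polynomial in the coefficients. Its degree is at most $s^2/2$, so the Schwartz–Zippel lemma gives part 2. ∎

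High rank alone need not reveal any individual gradient. Subsampling turns rank into decoded gradients.

**Lemma 4 (Decoding).** *Let $(H_u)_{u\in S}$, with $S\subseteq[n]$, be vectors of rank $r\ge1$. Let $S_l=\{u\in S:\omega_u\le2^{-l}\}$, where the $\omega_u$ are independent and uniform on $(0,1)$. Call $u$ isolated if, for some $1\le l\le M$,*
$$u\in S_l\quad\text{and}\quad H_u\notin\operatorname{span}\{H_{u'}:u'\in S_l\setminus\{u\}\}.$$
*With probability at least $1/7$, at least $r/8$ indices are isolated.*

**Proof.** Let $X$ be the number of isolated indices. Let $B_{u,l}$ be the event that the second displayed condition holds. It is independent of $\omega_u$. We have
$$\operatorname{rank}S_{l-1}-\operatorname{rank}S_l\le\#\{u:\ 2^{-l}<\omega_u\le2^{-l+1}\text{ and }B_{u,l}\}.$$
Sum over $l$ and take expectations. Since $\mathbb E\operatorname{rank}S_M\le n2^{-M}\le1/2$,
$$\sum_u\sum_{l=1}^M2^{-l}\,\mathbb P(B_{u,l})\ge r-\tfrac12\ge\tfrac r2 .$$
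For fixed $u$, the events $\{2^{-l-1}<\omega_u\le2^{-l}\}\cap B_{u,l}$ are disjoint, and each makes $u$ isolated. Hence $\mathbb EX\ge r/4$.

The isolated vectors are linearly independent. Indeed, in a dependence among them, take the index with the largest $\omega_u$. Every $S_l$ containing it contains all the others, so it is not isolated. Thus $X\le r$, and
$$\mathbb P(X\ge r/8)\ge\frac{1/4-1/8}{1-1/8}=\frac17.\qquad∎$$

### C.2 Proof of Theorem 3

Call the keys, the coefficients $r_{ij}^t$ and the variables $\omega_i$ the *control variables*. They determine which tokens are copied, all headers, and all decoded sets. They are independent of the oracle randomness.

(Step 1: a phase with little growth.) Fix an epoch and a node $v$. In this proof, causal paths may move only during mixing rounds. Let $K_j(w)$ be the set of nodes with a causal path from the start of the epoch to $w$ at the end of phase $j$, so $K_0(w)=\{w\}$. Let $\mathcal U_j(w)$ be the set given by Lemma 3 for phase $j$. Then $K_{j-1}(u)\subseteq K_j(w)$ for all $u\in\mathcal U_j(w)$.

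Call $(w,j)$ *good* if $|K_{j-1}(u)|\ge|K_j(w)|/2$ for all $u\in\mathcal U_j(w)$. Start from $(v,M)$. While the current pair is not good, move to $(u,j-1)$ for a violating $u$. Reaching phase $0$ would give $1<n2^{-M}$, which is false. So there is a good pair $(w,j)$ with a causal path to $(v,M)$. It depends only on the graphs.

(Step 2: a constant chance of a step.) Consider a shadow run of the epoch with the same control variables, in which nobody steps. At the end of phase $j$, node $w$ holds the smallest key $\kappa$ drawn in $K_j(w)$. Let $S$ be the set of nodes holding $\kappa$ at the start of that phase.

The node that drew $\kappa$ is uniform in $K_j(w)$. Since $(w,j)$ is good, each $u\in\mathcal U_j(w)$ lies in $S$ with probability at least $1/2$. Hence
$$\mathbb P\big(|S\cap\mathcal U_j(w)|\ge s/4\big)\ge\frac{1/2-1/4}{1-1/4}=\frac13 .$$

In the causal past of $(w,j)$, no key is smaller than $\kappa$. Replace every packet held there under a larger key by zero. The resulting packets follow the linear recursion of Lemma 3, with sources $S_l$ at level $l$. So the level-$l$ headers collected by $w$ span the row space of $H$ with the columns outside $S_l$ set to zero. This row space contains $e_u$ whenever $u\in S_l$ and column $H_u$ is outside the span of the other columns in $S_l$. Thus $w$ decodes every isolated index.

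The keys, coefficients and $\omega_u$ are independent. By Lemmas 3 and 4, node $w$ decodes at least $s/32$ gradients in the shadow run with probability at least $\frac13\cdot\frac12\cdot\frac17=\frac1{42}$.

On this event, $v$ ends the true epoch with key $0$. Suppose it does not. Key $0$ spreads along causal paths, so nobody stepped in the causal past of $(v,M)$. The two runs then agree in the past of $(w,j)$, and $w$ steps, a contradiction.

(Step 3: counting steps.) A token that ends an epoch with key $0$ has made exactly one step in that epoch. Any other token has made none. Trace the final token of node $i$ backwards through the $E=\lfloor T/(2sM)\rfloor$ epochs. The node holding its ancestor at the end of an epoch is determined by the control variables of later epochs. Conditionally on those variables, Step 2 gives a step in this epoch with probability at least $1/42$.

The final step count $K$ therefore stochastically dominates $\mathrm{Binomial}(E,1/42)$, and
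$$\mathbb E\frac1{K+1}\le\frac{42}{E+1}\le\frac{84\,sM}{T}.\tag{13}$$

(Step 4: accuracy of the steps.) Condition on all control variables. Within an epoch, tokens with the same positive key are almost surely copies of one token. Each step of the final token thus averages $s$ fresh gradients at its current model from each node of a fixed set $\mathcal D$, with $|\mathcal D|\ge s/32$. By (1), Jensen's inequality and independence,
$$\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{nb^2}{|\mathcal D|}+\frac{\sigma^2}{s|\mathcal D|}\le\frac{32\,nb^2}{s}+\frac{32\,\sigma^2}{s^2}.$$
The output is uniform over the $K+1$ models that the token has visited. Apply (12), take the expectation over the control variables, and use (13). ∎

### C.3 Proof of Theorem 4

Returning $x^{(0)}$ gives error at most $2\Delta L$, so it remains to attain $\tilde O(\mathcal R)$.

**Case 1: $s_*\le\chi$.** Take $s=\max\{1,\lceil s_*\rceil\}\le n$. Both $nb^2/s$ and $\sigma^2/s^2$ are at most $As$. Theorem 3 gives error $O(MA(1+s_*))=O(M\mathcal R)$.

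**Case 2: $s_*>\chi$.** Use gradient accumulation and multiple gossip, as in [1, 5, 6]. We include the short argument to obtain a bound at every node. Set
$$q=\max\{1,\lceil\sigma/\sqrt{nA}\rceil\},\qquad R=\big\lceil\chi\ln\big(4+2(\sigma+b)\sqrt{n/A}\big)\big\rceil,\qquad\rho=\beta^R\le\tfrac14 .$$
In each of $K=\lfloor T/(q+R)\rfloor$ iterations, every node averages $q$ stochastic gradients and takes a step of size $1/L$. The nodes then gossip their models for $R$ rounds using the matrices $W^t$.

Let $\bar x^{(j)}$ be the average model, and let $\xi_j^2=\mathbb E\sum_i\|x_i^{(j)}-\bar x^{(j)}\|^2$. The stacked gradient estimates differ from $n$ copies of $\nabla f(\bar x^{(j)})$ by at most $L\xi_j+\sqrt n(\sigma+b)$ in root mean square. Therefore
$$\xi_0=0,\qquad\xi_{j+1}\le\rho\big(2\xi_j+\sqrt n(\sigma+b)/L\big).$$
This gives $L\xi_j\le2\rho\sqrt n(\sigma+b)\le\sqrt A$ for all $j$.

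Gossip preserves the average, so $\bar x^{(j)}$ satisfies (12) with $\mathcal E=A+\sigma^2/(nq)$. Let node $i$ return its own model at a uniformly random index in $\{0,\dots,K\}$. Then
$$\mathbb E\|\nabla f(\hat x_i)\|^2\le2\Big(2A(q+R)+A+\frac{\sigma^2}{nq}\Big)+2A=O\big(\sqrt{A\sigma^2/n}+AR\big)=\tilde O(\mathcal R).\qquad∎$$
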